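# The Stochastic Knapsack Problem Is Strongly PSPACE-Complete: The Cost of Adaptivity

Claude

*Autonomous unpublished manuscript*

We study the stochastic knapsack problem of Dean, Goemans, and Vondrák, in which items with fixed values and independent random sizes are inserted one at a time until the knapsack overflows. We prove that deciding whether an adaptive policy can reach a given expected value is PSPACE-complete, even if every item has value one, every item has at most two possible sizes, and all numbers are written in unary. On such instances with $n$ items, approximating the optimum within a factor of $1+n^{-\alpha}$ is PSPACE-hard for every constant $\alpha>0$. Hence, unless P = PSPACE, there is neither a pseudopolynomial algorithm nor a fully polynomial approximation scheme, even one that enlarges the knapsack by a factor of $1+\varepsilon$. We also show that optimal policies have polynomial-size circuits if and only if PSPACE ⊆ P/poly, and that finding the best ordering in the ordered adaptive model is strongly NP-hard. Finally, for explicitly listed distributions with mean truncated sizes at least $\delta$, we compute a $(1+\varepsilon)$-approximate policy in time $2^{O(\delta^{-1}\log^2(1/\delta\varepsilon))}$ times a polynomial. Under the exponential time hypothesis, this exponent is optimal up to logarithmic factors when $\varepsilon$ is a sufficiently high fixed power of $\delta$.

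*Key words:* stochastic knapsack; adaptive policies; PSPACE-completeness; hardness of approximation

## 1. Introduction.

The deterministic knapsack problem is among the most tractable NP-hard problems. Dynamic programming solves it when the numbers are small, rounding gives a fully polynomial-time approximation scheme (FPTAS), and sorting suffices when all values are equal. In scheduling terms, to finish as many jobs as possible before a deadline, one runs the shortest jobs first.

Suppose now that each job takes one of two known durations, with known probabilities, and that we learn which one only by running it. This is a very restricted case of the *stochastic knapsack problem* of Dean et al. [8]. A solution is an *adaptive policy*, which chooses each item after seeing the sizes of the earlier ones. We show that this restricted case is already PSPACE-complete, even with small numbers.

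Our starting point is three questions that arise from [8]. First, that paper gives a $(1+\varepsilon)$-approximate policy for large items, whose running time is a polynomial of very high degree. How far can this be reduced? Second, it gives a pseudopolynomial algorithm when items must be accepted or discarded in a prescribed order, and asks about computing the best order. Third, it observes that an optimal policy might have no short description.

Dean et al. support the last observation with an instance (their Example 1) in which the best item depends on the parity of the remaining capacity. We take this phenomenon much further. More capacity is always better, so a knapsack would seem unable to reward an arbitrary property of its load. We show that it can. If the items have equal mean sizes and the last item earns a nearly linear function of the remaining capacity, then the linear part has the same expectation under every policy. Only the deviation from linearity matters, and we are free to choose it.

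### 1.1. Outline of results.

Call an instance *simple* if all values equal one, each item has at most two possible sizes, and all numbers are written in unary. After the definitions in §2, we show in §3 that a one-player card game with five small counters captures PSPACE. In §4 we embed such games in simple instances.

Section 5 contains the main results. On simple instances, the adaptive optimum is PSPACE-hard to approximate within $1+n^{-\alpha}$ (Theorem 5.1). Executing a policy of this quality in polynomial time would imply P = PSPACE (Theorem 5.2). Even the existence of small circuits for such policies would collapse the polynomial hierarchy (Theorem 5.3).

In §6 we show that finding an ordering within $1+n^{-\alpha}$ of the best one is NP-hard. This holds for simple instances in the ordered adaptive model, and in the nonadaptive model if one item may have many sizes.

Section 7 returns to large items with explicitly listed distributions. We give an approximation scheme whose polynomial has constant degree, together with a conditional lower bound that nearly matches it at high accuracy.

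All our lower bounds concern inverse-polynomial accuracy. They do not exclude a polynomial-time $(1+\varepsilon)$-approximation for each fixed $\varepsilon$.

### 1.2. Literature review.

Dean et al. [8] obtain a nonadaptive 4-approximation and an adaptive $(3+\varepsilon)$-approximation. The latter factor was lowered to $8/3+\varepsilon$ by Bhalgat et al. [4], and to $2+\varepsilon$ by Bhalgat [3] and Ma [14]. With capacity enlarged by a factor of $1+\varepsilon$, there are polynomial-time approximation schemes (Bhalgat et al. [4], Li and Yuan [13]). Fu et al. [9] and Segev and Singla [19] develop schemes for related problems. For a prescribed order, Halman et al. [10] give an FPTAS. Our results show that the freedom to choose the order rules out such a scheme, unless P = NP.

The closest hardness results are those of Dean et al. [6, 7] and Vondrák [21]. They prove PSPACE-hardness of maximizing the probability of filling the knapsack exactly, of the variant with values correlated with sizes, and of two-dimensional stochastic packing. The basic problem is sometimes quoted as PSPACE-hard as well (e.g., in [4]), but we know of no earlier proof for one knapsack and deterministic values. Moreover, to our knowledge, the earlier reductions store a formula in the digits of exponentially large numbers, so they do not address unary inputs. For stochastic scheduling on parallel machines, #P-hardness was proved recently by Moseley et al. [16] and Hwang [11]. Agrawal et al. [1] prove NP-hardness of choosing the order in a single-choice stopping problem.

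We use several known ideas. Like [6], we reduce from stochastic satisfiability (Papadimitriou [17]). Recording an assignment by consuming the resources of false literals, and checking it through rare events, appear in the reduction of Papadimitriou et al. [18] for online matching. In that problem the arrival order and the permitted choices are part of the input. A knapsack policy may insert any item at any time, so we must enforce both. Our cancellation of the linear term is the martingale argument of [8, Lemma 3.1], used as an identity. The algorithm of §7 combines the breakpoint search of [8, §8] with an approximate form of representative families (Monien [15]). The near-linear truncation depth used there also appears in Barak and Talgam-Cohen [2].

## 2. Preliminaries.

### 2.1. Definition of the problem.

An instance $I$ has a positive integer capacity $C$ and $n$ items. Item $i$ has a rational value $v_i\ge0$ and a random nonnegative integer size $s_i$, given by a list of sizes with rational probabilities. The sizes are independent. We write $|I|$ for the input length and $\mu_i=\mathbf E[\min\{s_i/C,1\}]$ for the mean truncated size.

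**Definition 2.1 (Policies).** An *adaptive policy* maps the history of inserted items and their sizes to an unused item, or to a decision to stop. An item earns its value if the total size, including its own, is at most $C$. Otherwise it earns nothing and the process ends. We write $\mathrm{val}(\mathcal P)$ for the expected value earned by $\mathcal P$, and $ADAPT$ for its maximum. A policy is *$(1+\varepsilon)$-approximate* if $\mathrm{val}(\mathcal P)\ge ADAPT/(1+\varepsilon)$. A *$(1+\varepsilon)$-approximation of $ADAPT$* is a number in $[ADAPT/(1+\varepsilon),ADAPT]$.

Let $OPT_j(U,c)$ be the best expected value obtainable with capacity $c$ and at most $j$ insertions of items outside $U$. Then $OPT_0=0$ and

$$OPT_j(U,c)=\max_{i\notin U}\mathbf E\big[(v_i+OPT_{j-1}(U+i,c-s_i))\,\mathbf 1\{s_i\le c\}\big],\tag{1}$$

where an empty maximum is zero. We have $ADAPT=OPT_n(\varnothing,C)$. The recursion has depth $n$, and its values have polynomially many bits. Thus $ADAPT$ and an optimal next item can be computed in polynomial space, even for binary inputs.

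### 2.2. Stochastic formulas.

A *stochastic formula* $\varphi$ is a CNF formula whose variables $x_1,\dots,x_\ell$ are each marked *existential* or *random*. The variables are set in order. A player sets each existential variable knowing the earlier values, and a fair coin sets each random variable. The *value* $\omega(\varphi)$ is the largest probability with which the player can satisfy all clauses.

**Theorem 2.1 (Shamir [20]; see also Condon et al. [5]).** *For every language $\mathcal L\in$ PSPACE, one can construct in time polynomial in $m$ a stochastic formula $\varphi(z)$ with free variables $z\in\{0,1\}^m$, such that $\omega(\varphi(z))=1$ for $z\in\mathcal L$ and $\omega(\varphi(z))\le1/2$ otherwise.*

This is IP = PSPACE, with public coins and perfect completeness. The prover's messages are existential variables and the verifier's coins are random variables. A final existential block holds the gate values of the verifier's circuit.

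We also need a formula whose first decision is hard. Let $\varphi'(z)$ be the formula for the complement of $\mathcal L$, with disjoint quantified variables. Form $\psi(z)$ by listing a new existential variable $u$, then the variables of $\varphi$, then those of $\varphi'$. Its clauses are those of $\varphi$ with $\neg u$ added, and those of $\varphi'$ with $u$ added. Call $u=\mathbf 1\{z\in\mathcal L\}$ the *correct* setting. The correct setting leaves a formula of value one, and the other leaves a formula of value at most $1/2$.

## 3. A card game with five counters.

**Definition 3.1 (Card Games).** A *card game* consists of $N$ cards and a target set $T\subseteq\{0,\dots,NB\}^d$, where $B\ge1$ and $d\le5$. Card $i$ has two outcomes $z_i^0,z_i^1\in\{0,\dots,B\}^d$, and shows $z_i^1$ with probability $p_i\in(0,1)$, independently of the other cards. A *strategy* plays cards one at a time, each at most once, observing their outcomes. It may stop at any time, and it wins if the sum of the outcomes then lies in $T$.

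The sum holds only $O(\log NB)$ bits and does not record the order of play. We will store a truth assignment in the set of unused cards, and enforce the order by random audits.

Fix a stochastic formula $\varphi$. By adding clauses $x\vee\neg x$, we may assume that every variable occurs in it.

**The steps.** We list steps $1,\dots,r$ as follows. For each variable in order, we list a *choice step* if the variable is existential, and then, in either case, one *record step* for each of its occurrences. After all variables, we list one *clause step* for each clause.

Let $\kappa(t)$ be the number of random variables with a record step among steps $1,\dots,t$. Thus $\kappa(0)=0$, and $\kappa$ increases, by one, exactly at the first record step of each random variable.

**The cards.** There is one *coin* for each random variable. All other cards are called *ordinary*. Each existential variable has a *keep card* and a *flip card*. Each occurrence of a literal has a *literal card* and a *spare card*. Both $N$ and $r$ are at most linear in the number of clauses and occurrences.

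Number the cards $1,\dots,N$ and put $\eta=1/(2r)$.

- A coin shows $(0,1,0,0,0)$ or $(0,1,1,0,0)$, each with probability $1/2$.
- Ordinary card $i$ shows $(1,0,f_i,0,0)$ with probability $1-\eta$. With probability $\eta$ it is *audited* and shows $(1,0,f_i,1,i)$. Here $f_i=1$ for flip cards and $f_i=0$ otherwise.

We write the current sum as $(t,k,b,a,g)$. The first four coordinates count ordinary cards, coins, flips, and audits. If $a=1$, then $g$ names the audited card. The parity of $b$ represents the variable being processed.

**The target.** An ordinary card is *legal at* $(t,k,b)$ if $1\le t\le r$, $k=\kappa(t)$, and one of the following holds.

- Step $t$ is a choice step, and the card is the keep or flip card of that variable.
- Step $t$ records an occurrence that is false when its variable equals $b\bmod 2$, and the card is the literal card of that occurrence.
- Step $t$ records an occurrence that is true when its variable equals $b\bmod 2$, and the card is the spare card of that occurrence.
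- Step $t$ is a clause step, and the card is the literal card of an occurrence in that clause.

We judge a played card by the counters $(t,k,b)$ just after it is played. These do not depend on whether it is audited. The target consists of all sums $(r,k,b,0,0)$, and all sums $(t,k,b,1,i)$ such that card $i$ is legal at $(t,k,b)$.

**Lemma 3.1.** *If $\omega(\varphi)=1$, then some strategy never loses. If in addition $\varphi$ has no random variables, this strategy always plays a prefix of one fixed sequence of cards.*

*Proof.* Follow a player who always satisfies $\varphi$. For an existential variable, play the keep or flip card so that $b\bmod2$ is the player's choice. For a random variable, play a coin and regard $b\bmod 2$ as its value. At each record step, play the legal card. This uses exactly the literal cards of false occurrences, so an unused legal card remains for every clause step. Stop at the first audit, or after step $r$. In both cases the sum lies in $T$. □

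For the converse, fix a strategy. Its *quiet run* is the play obtained when the coins are random as usual but no card is audited. The quiet run is *complete* if it contains at least $r$ ordinary cards and the first $r$ are legal.

Consider an initial part of the quiet run that ends with an ordinary card and has only legal ordinary cards. The condition $k=\kappa(t)$ forces exactly one coin just before the first record step of each random variable, and no coins elsewhere. This part therefore *assigns* values to the variables it has reached: a variable receives the parity of $b$ just after its choice step or its coin. The parity does not change during that variable's record steps.

**Lemma 3.2.** *The quiet run is complete with probability at most $\omega(\varphi)$. Conditioned on a legal initial part ending at the choice step of $x_j$, it is complete with probability at most the value of $\varphi$ with $x_1,\dots,x_j$ fixed as assigned.*

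*Proof.* Each random variable receives a fresh uniform bit. Each existential variable is assigned before the coin of any later variable is played. The strategy thus defines a player for $\varphi$, who continues arbitrarily once the run departs from the legal pattern.

In a complete run, each clause step uses the literal card of an occurrence in its clause. That card was not played at the occurrence's record step. Hence the spare card was legal there, and the occurrence is true. So the player satisfies $\varphi$ whenever the run is complete. The same argument applies after conditioning. □

An audit of an illegal card does not end the game, and the strategy may try to repair the counters. The next lemma shows that it cannot do so safely.

**Lemma 3.3.** *If the quiet run is incomplete with probability $\beta$, then the strategy loses with probability at least $\beta/(16r^2)$.*

*Proof.* An incomplete quiet run has a *default*: a moment at which it has played fewer than $r$ ordinary cards, all legal, and either stops or selects an illegal one. Fix the outcomes of all coins. The actual play agrees with the quiet run up to the default unless one of the preceding ordinary cards is audited, which has probability at most $r\eta=1/2$. So the actual play reaches a default, with no earlier audit, with probability at least $\beta/2$.

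If the strategy stops there, it loses. Otherwise its illegal card $i$ is audited with probability $\eta$, giving a sum $(t,k,b,1,i)\notin T$ with $t\le r$. We claim that it then loses with probability at least $\eta/2$.

First suppose $k\ge\kappa(t)$. Any further coin makes $k>\kappa(t)$, so the target cannot be reached without another ordinary card. The next ordinary card is audited with probability $\eta$, and then $a\ge2$ forever. The strategy therefore loses with probability at least $\eta$.

Now suppose $k<\kappa(t)$. The earlier ordinary cards were legal, so $k\ge\kappa(t-1)$. Hence $k=\kappa(t)-1$ and $t$ is a record step. At such a step, card $i$ is legal for at most one parity of $b$. Stopping loses, and playing an ordinary card loses with probability at least $\eta$. Playing a coin leads to the first case with probability at least $1/2$. This proves the claim.

The total probability of losing is at least $(\beta/2)\cdot\eta\cdot(\eta/2)=\beta/(16r^2)$. □

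## 4. Embedding a card game in a knapsack.

We first illustrate how unit-value items can reward a property of the load that is not monotone.

**Example 1.** Let $C=20$. One item has size 16, and another has size 15 or 17 with equal probability. Three further items have sizes 3, 4, and 5 with probabilities $3/16$, $4/16$, and $5/16$, respectively, and otherwise have size 21. Starting with either of the first two items and continuing optimally yields $1+4/16$. If we add $1/16$ to the probability of size 4, the deterministic item becomes the better start. If we instead add $1/16$ to the probabilities of sizes 3 and 5, the random item becomes better. In each case the gain is $1/16$ times the probability that the remaining capacity lies in the chosen set.

Now take any card game and a number $\lambda\in(0,1]$ with $1/\lambda$ an integer. Set

$$M=(NB+1)^d,\qquad K=2N/\lambda,\qquad D=N(K+1)M,\qquad L=16D.$$

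For $z\in\{0,\dots,NB\}^d$, let $\mathrm{code}(z)=\sum_j z_j(NB+1)^{j-1}$. This map is additive and injective, with values in $[0,M)$. For an integer $y$, put $\chi(y)=1$ if $y\bmod M$ is the code of a point of $T$, and $\chi(y)=0$ otherwise.

We replace each card by an integer random variable of mean zero. Choose integers $y_i^0\equiv\mathrm{code}(z_i^0)$ and $y_i^1\equiv\mathrm{code}(z_i^1)$ modulo $M$ with

$$0\le -y_i^0-Kp_iM<M,\qquad 0\le y_i^1-K(1-p_i)M<M.$$

Then $y_i^0<0<y_i^1$. Let $Y_i$ equal $y_i^1$ with probability $p_i'=-y_i^0/(y_i^1-y_i^0)$, and $y_i^0$ otherwise. We have $\mathbf E[Y_i]=0$ and $\sum_i|Y_i|\le D$. Moreover,

$$|p_i-p_i'|=\frac{|p_iy_i^1+(1-p_i)y_i^0|}{y_i^1-y_i^0}\le\frac{M}{KM}=\frac1K.$$

Let $\mathrm{loss}(S)$ and $\mathrm{loss}'(S)$ be the probabilities that strategy $S$ loses under the $p_i$ and the $p_i'$, respectively. Coupling the cards one by one gives

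$$|\mathrm{loss}(S)-\mathrm{loss}'(S)|\le N/K=\lambda/2.\tag{2}$$

The same outcomes are possible in both games, so $\mathrm{loss}(S)=0$ if and only if $\mathrm{loss}'(S)=0$.

**The instance.** The capacity is $C=NL+4D$, and all values are one.

- For each card $i$, there is a *card item* of size $L+Y_i$.
- There are $N$ *fillers* of size $L$.
- For each integer $y\in[-D,D]$, there is a *closing item*. It has size $4D-y$ with probability
$$q(y)=\frac{4D-y+\chi(y)}{L},$$
and size $C+1$ otherwise.
- There may be any number of *padding items* of size $C+1$.

Card items and fillers are called *regular*. Any $N$ regular items fit together, and no $N+1$ do. Because $\chi$ takes values in $\{0,1\}$, the function $q$ is nonincreasing. Because $D\ge3$, we have $0<q(y)\le1/3$.

The instance is simple, and without padding its length is polynomial in $N$, $B$, and $1/\lambda$. Define

$$W=N+\frac14+\frac1L,\qquad \varepsilon_0=\frac{\lambda}{4NL}.$$

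A policy $\mathcal P$ induces a strategy $S_{\mathcal P}$. This strategy follows $\mathcal P$, playing the corresponding card whenever $\mathcal P$ inserts a card item, and ignoring fillers. It stops as soon as $\mathcal P$ has inserted $N$ regular items, selects a nonregular item, or stops.

**Lemma 4.1.** *Every policy satisfies $\mathrm{val}(\mathcal P)\le W-\mathrm{loss}'(S_{\mathcal P})/L$. Conversely, for every strategy $S$, the value $W-\mathrm{loss}'(S)/L$ is attained by following $S$, adding fillers until there are $N$ regular items, and inserting one closing item.*

*Proof.* For a strategy $S$, let $Y$ be the sum of the $Y_i$ over the cards it plays. Whether card $i$ is played is independent of $Y_i$, so $\mathbf E[Y]=0$. Also, $\chi(Y)=1$ exactly when $S$ wins. Hence

$$N+\mathbf E[q(Y)]=N+\frac14+\frac{1-\mathrm{loss}'(S)}L=W-\frac{\mathrm{loss}'(S)}L.\tag{3}$$

After $S$ and the fillers, the remaining capacity is $4D-Y$. The closing item indexed by $Y$ fits with probability $q(Y)$. This proves the second statement.

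For the first, condition on the history at the moment $S_{\mathcal P}$ stops, and suppose $Y=y$. By (3), it suffices to show that the conditional expected total value of $\mathcal P$ is at most $N+q(y)$.

Suppose $N$ regular items have been inserted. The remaining capacity is $4D-y\le5D$, so no regular item fits and at most one closing item fits. Closing item $y'$ can fit only if $y'\ge y$, and then it fits with probability $q(y')\le q(y)$.

Otherwise $N-\rho$ regular items have been inserted, with $\rho\ge1$. Stopping or inserting a padding item earns nothing more, so suppose $\mathcal P$ selects a closing item. Each closing item ends the process with probability at least $2/3$. The expected number that fit is therefore at most $\sum_{j\ge1}3^{-j}=1/2$. At most $\rho$ more regular items fit, and only if the first closing item does. The conditional expected total is at most

$$N-\rho+\frac12+\frac\rho3<N.\qquad\square$$

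**Corollary 4.1.**

(a) *If some strategy never loses, then $ADAPT=W$, and $S_{\mathcal P}$ never loses for any optimal policy $\mathcal P$.*

(b) *If $\mathrm{loss}(S_{\mathcal P})\ge\lambda$, then $\mathrm{val}(\mathcal P)<W/(1+\varepsilon_0)$.*

*Proof.* Part (a) is immediate from Lemma 4.1. For (b), the lemma and (2) give $\mathrm{val}(\mathcal P)\le W-\lambda/(2L)$. Since $W\le2N$, we also have $\varepsilon_0\,\mathrm{val}(\mathcal P)<\lambda/(2L)$. Add the two inequalities. □

## 5. Hardness of adaptive policies.

Fix a constant $\alpha>0$. For a stochastic formula $\varphi$, let $I(\varphi)$ be the instance obtained from its card game with $\lambda=1/(32r^2)$, padded until $n^{-\alpha}\le\varepsilon_0/2$. This simple instance can be built in polynomial time. Lemmas 3.1–3.3 and Corollary 4.1 give

$$\omega(\varphi)=1\ \Rightarrow\ ADAPT=W,\qquad \omega(\varphi)\le\tfrac12\ \Rightarrow\ ADAPT<\frac{W}{1+\varepsilon_0}.\tag{4}$$

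**Theorem 5.1.** *Deciding whether $ADAPT$ is at least a given rational number is PSPACE-complete, even for simple instances. For every constant $\alpha>0$, computing a $(1+n^{-\alpha})$-approximation of $ADAPT$ on simple instances is PSPACE-hard.*

*Proof.* Membership follows from (1). For hardness, apply (4) to the formula $\varphi(z)$ of Theorem 2.1. We have $ADAPT\ge W$ exactly when $z\in\mathcal L$. Likewise, a $(1+n^{-\alpha})$-approximation is at least $W/(1+\varepsilon_0)$ exactly when $z\in\mathcal L$. □

In some stochastic problems, a good policy is easy to execute although its value is hard to compute. That is not the case here.

**Theorem 5.2.** *Suppose that, for some constant $\alpha>0$, a deterministic polynomial-time algorithm makes the decisions of a $(1+n^{-\alpha})$-approximate policy on every simple instance. Then P = PSPACE. The same holds if the policy may use capacity $(1+n^{-\alpha})C$ and is compared with the optimum for capacity $C$.*

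*Proof.* Let $\mathcal L\in$ PSPACE, and consider $I(\psi(z))$, with $\psi$ as in §2.2. Sizes are integers and $\varepsilon_0C<1$, so the extra capacity changes nothing. By (4), $ADAPT=W$. Corollary 4.1(b) then shows that the algorithm's policy satisfies $\mathrm{loss}(S_{\mathcal P})<\lambda$. By Lemma 3.3, the quiet run of $S_{\mathcal P}$ is complete with probability greater than $1/2$.

Step 1 is the choice step of $u$, and $\kappa(1)=0$. So the first move of $S_{\mathcal P}$ must be the keep or flip card of $u$. By Lemma 3.2, this card gives $u$ its correct setting. Before inserting the corresponding item, $\mathcal P$ inserts only fillers, whose sizes are deterministic. At most $N$ calls to the algorithm therefore decide whether $z\in\mathcal L$. □

Taking $\varepsilon=1/n$, we conclude that there is no FPTAS for either the value or the policy, unless P = PSPACE.

We next ask whether a good policy can be written down when unlimited time is available to find it. A Boolean circuit *implements* a policy if it maps each history to the next decision. "Polynomial size" below refers to one polynomial in $|I|$, valid for all simple instances.

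**Theorem 5.3.**

(a) *Every simple instance has an optimal policy implemented by a polynomial-size circuit if and only if PSPACE ⊆ P/poly.*

(b) *If, for some constant $\alpha>0$, every simple instance has a $(1+n^{-\alpha})$-approximate policy implemented by a polynomial-size circuit, then PSPACE = MA. In particular, the polynomial hierarchy collapses.*

*Proof.* (a) Optimal decisions are computable in polynomial space, which proves one direction. For the other, fix $\mathcal L\in$ PSPACE and an input length $m$. Turn the free variables $z_1,\dots,z_m$ of $\psi$ into random variables preceding $u$. The resulting formula has value one, and its instance depends only on $m$. Take a polynomial-size circuit implementing an optimal policy $\mathcal P$ for this instance. By Corollary 4.1(a) and Lemma 3.3, the quiet run of $S_{\mathcal P}$ is always complete.

Given $z$, use the circuit to simulate the quiet run, choosing the first $m$ coin outcomes so that the assigned values are $z_1,\dots,z_m$. The next card sets $u$, and by Lemma 3.2 it does so correctly. This gives a polynomial-size circuit for $\mathcal L$ on inputs of length $m$.

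(b) To certify that $z\in\mathcal L$, Merlin sends a circuit for $I(\varphi(z))$. Arthur simulates it on independently sampled sizes, treating an invalid decision as a decision to stop. If $z\in\mathcal L$, some circuit has value at least $W/(1+\varepsilon_0/2)$. Otherwise every circuit has value less than $W/(1+\varepsilon_0)$. The difference is at least an inverse polynomial, and each run earns between $0$ and $n$. By Hoeffding's inequality, polynomially many runs distinguish the cases with high probability. □

## 6. The ordered adaptive and nonadaptive models.

In the *ordered adaptive* model of [8, §9], items are presented in an order $\pi$, and the policy adaptively inserts or permanently discards each one. Let $ORDERED(\pi)$ be the optimal value. On deterministic instances every order is equally good, so the hardness of classical knapsack says nothing about finding the best order.

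**Theorem 6.1.** *For every constant $\alpha>0$, it is NP-hard on simple instances to find an order $\pi$ with $ORDERED(\pi)\ge\max_{\pi'}ORDERED(\pi')/(1+n^{-\alpha})$.*

*Proof.* Regard a 3-CNF formula $\varphi$ as a stochastic formula with only existential variables, and build $I(\varphi)$. If $\varphi$ is satisfiable, list first the fixed sequence of cards from Lemma 3.1, then the fillers, then all other items. By Lemma 4.1, this order has value $W$. If $\varphi$ is unsatisfiable, every order has value less than $W/(1+\varepsilon_0)$, by (4).

Given an order, we can compute its value exactly by dynamic programming over the position in the order and the remaining capacity. This takes polynomial time because $C$ is written in unary. An approximately best order therefore decides satisfiability. □

A *nonadaptive* policy inserts the items in a fixed order without discarding any. It can neither react to an audit nor choose its closing item, so we change both the game and the instance.

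**Theorem 6.2.** *For every constant $\alpha>0$, it is NP-hard to find a nonadaptive policy within a factor of $1+n^{-\alpha}$ of the best nonadaptive policy. This holds with unit values and unary numbers, when all items but one have at most two sizes.*

*Proof.* We reduce from deciding whether a graph on $\{1,\dots,N\}$ has an independent set of size $h\le N$. Put $\eta=1/(2N)$. Card $i$ shows $(1,1,i,i^2)$ with probability $\eta$, and $(1,0,0,0)$ otherwise. The target consists of all sums with first coordinate $h$, except the sums $(h,2,i+j,i^2+j^2)$ for edges $\{i,j\}$.

The numbers $i+j$ and $i^2+j^2$ determine $\{i,j\}$. Playing an independent set of size $h$ therefore never loses. Playing any other fixed set loses with probability at least $\eta^2(1-\eta)^N\ge1/(8N^2)$.

Apply §4 with $\lambda=1/(8N^2)$, but replace the closing items by a single item. Its size $s$ takes values in $\{3D,\dots,5D,C+1\}$, with $\Pr[s\le4D-y]=q(y)$ for $-D\le y\le D$. This is a distribution because $q$ is nonincreasing. The item fits with probability at most $1/3$ at any capacity, and with probability exactly $q(y)$ at capacity $4D-y$. Thus the proofs of Lemma 4.1 and Corollary 4.1 still apply. Pad until $n^{-\alpha}\le\varepsilon_0$.

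If the independent set exists, then its $h$ card items, $N-h$ fillers, and the closing item give a nonadaptive policy of value $W$. For any nonadaptive policy $\mathcal P$, the strategy $S_{\mathcal P}$ plays a fixed set of cards, which can be read from the order. If $\mathrm{val}(\mathcal P)\ge W/(1+\varepsilon_0)$, Corollary 4.1(b) shows that this set is independent and has size $h$. □

## 7. A nearly optimal running time for large items.

We now assume that $\mu_i\ge\delta$ for every item, as in [8, §8]. The exponential time hypothesis (ETH) implies that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo et al. [12]).

**Theorem 7.1.** *There is a constant $\alpha_0$ such that the following holds for each fixed $\alpha\ge\alpha_0$. Under ETH, no algorithm computes a $(1+\delta^{\alpha})$-approximation of $ADAPT$ in time $2^{o(1/\delta)}\,\mathrm{poly}(|I|)$ on simple instances with all $\mu_i\ge\delta$.*

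*Proof.* Take a 3-CNF formula with $m$ clauses and no unused variables, and build the instance of §5 without padding. It has $N=\Theta(m)$ cards. Regular items have $\mu_i=L/C\ge1/(N+1)$, and closing items have $\mu_i\ge2/3$. Put $\delta=1/(N+1)$. Both $|I|$ and $1/\varepsilon_0$ are polynomial in $N$, so $\delta^{\alpha_0}\le\varepsilon_0$ for a suitable constant $\alpha_0$. By (4), such an algorithm would decide satisfiability in time $2^{o(m)}$. □

The next theorem matches this exponent up to a factor of $O(\log^2(1/\delta))$. It allows arbitrary values and binary inputs, in the format of §2.1.

**Theorem 7.2.** *Let $0<\varepsilon\le1/2$, and suppose all $\mu_i\ge\delta>0$. A $(1+\varepsilon)$-approximate policy and a $(1+\varepsilon)$-approximation of $ADAPT$ can be computed deterministically, without extra capacity, in time*

$$2^{O(\delta^{-1}\log(1/\varepsilon)\log(1/\delta\varepsilon))}\,\mathrm{poly}(|I|),$$

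*where the degree of the polynomial is an absolute constant.*

With $\delta=\varepsilon$, this lowers the running time of the $(3+5\varepsilon)$-approximation of [8, Theorem 8.1] to $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}\,\mathrm{poly}(|I|)$ on such inputs.

Evaluating (1) to depth $k$ examines about $n^k$ sets of used items. However, any one continuation uses only a few items with appreciable probability, and we will branch only on those. Let $w=\max_i v_i\Pr[s_i\le C]\le ADAPT$. We may assume $w>0$. Set

$$k=\Big\lceil\frac2\delta\ln\frac{4e}\varepsilon\Big\rceil,\qquad \Lambda=kw,\qquad \gamma=\frac{\varepsilon w}{8k},\qquad \tau=\frac{\gamma}{k\Lambda}=\frac{\varepsilon}{8k^3}.$$

**Lemma 7.1.** $OPT_k(\varnothing,C)\ge(1-\varepsilon/4)\,ADAPT$.

*Proof.* Let $\tilde s_i=\min\{s_i/C,1\}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbf E[e^{-\tilde s_i}]\le e^{-\delta/2}$. For an optimal policy, let $Z$ be the product of $e^{-\tilde s_i}$ over its first $k$ items, with $Z=0$ if it inserts fewer. Successive conditioning gives $\mathbf E[Z]\le e^{-k\delta/2}$. If $k$ items fit, then $Z\ge1/e$, so this event has probability at most $e^{1-k\delta/2}\le\varepsilon/4$. Conditioned on any such history, the later items earn at most $ADAPT$ in expectation. □

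**Definition 7.1 (Plans).** The *empty plan* has depth and budget zero. A nonempty *plan* $P$ of depth at most $j$ consists of an integer budget $c(P)\in[0,C]$, a first item $i$, and a subplan $P_s$ for each possible size $s\le c(P)$ of item $i$. Each $P_s$ has depth at most $j-1$ and budget at most $c(P)-s$.

A plan may repeat items, and we penalize it for doing so. For a multiset $U$ with multiplicities $U(i)$, the *score* of the empty plan is zero, and that of a nonempty plan is

$$\sigma(P,U)=-\Lambda U(i)+\mathbf E\big[(v_i+\sigma(P_{s_i},U+i))\,\mathbf 1\{s_i\le c(P)\}\big].$$

Let $x_P(l)$ be the expected number of insertions of item $l$ when $P$ is run with a fresh size at every insertion, stopping when a size exceeds the current budget. Induction on the depth gives

$$\sigma(P,U)=\sigma(P,\varnothing)-\Lambda\sum_l U(l)\,x_P(l).\tag{5}$$

Call $l$ *heavy* for $P$ if $x_P(l)>\tau$. A plan of depth at most $k$ has at most $k/\tau$ heavy items.

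**Lemma 7.2.** *Let $P$ have depth at most $k$. The policy that follows $P$, but stops when asked to repeat an item, has value at least $\sigma(P,\varnothing)$.*

*Proof.* Each insertion earns at most $w$ in expectation. So a subplan with first item $i$ has score at most $kw-\Lambda U(i)$, which is nonpositive if $i$ has already been used. Replacing every such subplan by the empty plan cannot lower the score of $P$. The resulting plan incurs no penalties, and the policy earns at least its score. □

**The algorithm.** We build families $\mathcal F_0,\dots,\mathcal F_k$, where $\mathcal F_j$ consists of plans of depth at most $j$. Each family initially contains only the empty plan. For a set $U$ and an integer $c\in[0,C]$, define

$$G_j(U,c)=\max\{\sigma(P,U):P\in\mathcal F_j,\ c(P)\le c\},$$

$$H_j(U,c)=\max_{i\notin U}\mathbf E\big[(v_i+G_{j-1}(U+i,c-s_i))\,\mathbf 1\{s_i\le c\}\big].$$

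Both functions take values in $[0,kw]$ and are nondecreasing in $c$. By (5), they are nonincreasing in $U$. When $H_j(U,c)>0$, the maximizers define a plan $P$ of budget $c$ and depth at most $j$, with $\sigma(P,U)=H_j(U,c)$.

For $j=1,\dots,k$ and every positive multiple $\theta$ of $\gamma$ with $\theta\le kw$, call the following procedure on $U=\varnothing$.

- If $H_j(U,C)<\theta$, return.
- Find by bisection the least $c$ with $H_j(U,c)\ge\theta$. Add the corresponding plan $P$ to $\mathcal F_j$.
- If $|U|<k$, call the procedure on $U+l$ for each item $l\notin U$ that is heavy for $P$.

Finally, output $G_k(\varnothing,C)$ and a plan attaining it.

*Proof of Theorem 7.2.* We claim that

$$G_j(U,c)\ge H_j(U,c)-2\gamma\qquad\text{whenever }|U|\le k.\tag{6}$$

This is clear if $H_j(U,c)<\gamma$. Otherwise, let $\theta$ be the largest multiple of $\gamma$ not exceeding $H_j(U,c)$. Among the subsets of $U$ on which the procedure is called for this $j$ and $\theta$, choose a maximal one, $U_0$. Since $H_j(U_0,c)\ge\theta$, that call adds a plan $P$ with $c(P)\le c$ and $\sigma(P,U_0)\ge\theta$. By maximality, no item of $U\setminus U_0$ is heavy for $P$. Now (5) gives $\sigma(P,U)\ge\theta-\Lambda k\tau=\theta-\gamma$, proving (6).

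From (1) and (6), induction on $j$ yields $G_j(U,c)\ge OPT_j(U,c)-2j\gamma$ for $|U|\le k-j$. With Lemma 7.1,

$$G_k(\varnothing,C)\ge\Big(1-\frac\varepsilon4\Big)ADAPT-\frac{\varepsilon w}4\ge\Big(1-\frac\varepsilon2\Big)ADAPT\ge\frac{ADAPT}{1+\varepsilon}.$$

By Lemma 7.2, the output plan gives a policy of value at least $G_k(\varnothing,C)$. In particular, $G_k(\varnothing,C)\le ADAPT$.

It remains to bound the running time. For each $j$ there are at most $8k^2/\varepsilon$ thresholds. Each search tree has depth at most $k$ and branching at most $8k^4/\varepsilon$. Hence the number of calls and the size of each family are $(k/\varepsilon)^{O(k)}$. We store each plan with pointers to its subplans, its score $\sigma(P,\varnothing)$, and its vector $x_P$. These numbers have $\mathrm{poly}(k,|I|)$ bits. Using (5), one evaluation of $H_j$ takes time $|\mathcal F_{j-1}|\,\mathrm{poly}(k,|I|)$, and each call makes $O(1+\log C)$ evaluations. The total time is $(k/\varepsilon)^{O(k)}\,\mathrm{poly}(|I|)$, as required. □

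## 8. Conclusion.

With unit values, allowing a second size per item turns a problem solved by sorting into a strongly PSPACE-complete one. On the same instances, optimizing for a prescribed order takes polynomial time, and choosing the order is NP-hard. For large items, the degree of the polynomial can be made constant, but under ETH an exponential dependence on $1/\delta$ remains at high accuracy. Our bounds do not determine the best exponent when $\varepsilon=\delta$, nor the complexity when one of the two sizes of every item is zero.
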